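# Graph Fourier Sampling with Real-Valued Bit Allocation: A Short Optimality Proof Above a Budget Threshold, and a Correction Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited graph signal can be compressed by taking linear samples and dividing a bit budget among scalar quantizers. For an additive quantization noise model with linear recovery and real-valued resolutions, Li, Shlezinger, Zhang, Wang and Eldar state that graph Fourier sampling with a closed-form bit allocation minimizes the mean-squared error. We show that this statement is false in general, and prove two corrected versions by elementary arguments in the same model. First, when there are at most as many samples as spectral components and the budget reaches an explicit threshold, the entire conclusion holds. The proof uses a singular value decomposition, Jensen's inequality and the sign of a quadratic. Second, for every positive budget and any number of samples, some optimal design follows the stated sampling and allocation rules on all active quantizers except possibly the coarsest one.

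## I. Introduction

Signals on networks are often concentrated on a few eigenvectors of a graph Laplacian. To store such a signal in finitely many bits, one must choose which linear measurements to take and how finely to quantize each of them. Li et al. [1] treat these choices jointly, extending task-based quantization with identical quantizers [3]. Their main result, [1, Thm. 1], allows real-valued numbers of quantization levels. It asserts that one should sample the graph Fourier coefficients, and it gives the bit allocation and the mean-squared error (MSE) in closed form. We refer throughout to the arXiv text [1], and have not compared it with the journal version [2].

Results of this type are classical in transform coding. The Karhunen–Loève transform is optimal for Gaussian sources under several quantizer models [4], [5], and dithered quantizers are treated in [6]. A recent concavity argument covers Gaussian product quantization with orthogonal preprocessing [7]. The model of [1] has an additional difficulty. It allows any sampling matrix, and it credits even a zero-bit quantizer with a positive signal-to-noise ratio (SNR). Decorrelating the samples may therefore produce an SNR that no admissible resolution realizes.

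The argument in [1] first solves the problem for every fixed allocation using the Schur–Horn theorem. It then applies Schur-concavity, and finally selects a Karush–Kuhn–Tucker (KKT) point of a non-convex program. The last two steps have gaps, and **the theorem is false as printed**. We therefore prove one version that keeps its whole conclusion and one that keeps its whole generality.

- Theorem 1 proves global optimality of the sampler and allocation of [1], with the stated MSE. It assumes that the number of samples is at most the bandwidth and that the budget reaches an explicit threshold. The proof bypasses the fixed-allocation problem, Horn's theorem and the KKT system.
- Theorem 2 needs neither assumption. It shows that the rules of [1] hold, in some optimal design, for all active quantizers except possibly the last.

Section II sets up the model and recalls the claim of [1]. Section III contains the two theorems, Section IV gives counterexamples to the unrestricted claim, and Section V concludes. The proofs are collected in the Appendix.

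Vectors and matrices are written in bold, and $\mathbf e_i$ is the $i$th standard basis vector. The rows of a matrix $\mathbf A$ are $\mathbf a_i^T$, and $\preceq$ is the positive semidefinite order.

## II. System Model

We recall the signal and quantizer models of [1] in Subsections II-A and II-B, and state the design problem in Subsection II-C.

### A. Signal Model

Let $\mathbf U=[\mathbf u_1,\dots,\mathbf u_N]$ be an orthonormal graph Fourier basis, and let $\mathbf U_m$ consist of its first $m$ columns. The observation is
$$
\mathbf x=\mathbf U_K\mathbf c+\mathbf n, \tag{1}
$$
where $\mathbf c\sim\mathcal N(\mathbf 0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2))$ and $\mathbf n\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ are independent. All variances are positive, and the components are labeled so that $\sigma_1\ge\dots\ge\sigma_K$.

The covariance of $\mathbf x$ is $\mathbf C_{\mathbf x}=\mathbf U\tilde{\boldsymbol\Lambda}\mathbf U^T$ with $\tilde{\boldsymbol\Lambda}$ diagonal, so $\mathbf z=\tilde{\boldsymbol\Lambda}^{-1/2}\mathbf U^T\mathbf x$ has identity covariance. The estimate $\tilde{\mathbf c}=\mathbb E\{\mathbf c\mid\mathbf x\}$ has entries
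$$
\tilde c_i=\sqrt{w_i}\,z_i,\qquad w_i=\frac{\sigma_i^4}{\sigma_i^2+\sigma_0^2}. \tag{2}
$$
The weights $w_1\ge\dots\ge w_K>0$ are denoted $\lambda_{\boldsymbol\Gamma,i}^2$ in [1]. We put $w_i=0$ for $i>K$ and $\mathbf W=\operatorname{diag}(w_1,\dots,w_N)$.

### B. Quantization Model

A matrix $\boldsymbol\Psi\in\mathbb R^{P\times N}$, with $P\le N$, produces $P$ samples. The $i$th sample is quantized with $M_i$ levels over a range of $\pm\eta$ standard deviations. The output is modeled as $\boldsymbol\Psi\mathbf x+\mathbf e_Q$, where $\mathbf e_Q$ has zero mean, is uncorrelated with $\mathbf x$, and has diagonal covariance $\mathbf G$ with
$$
G_{ii}=\frac{(\boldsymbol\Psi\mathbf C_{\mathbf x}\boldsymbol\Psi^T)_{ii}}{d_i},\qquad d_i=\rho M_i^2,\qquad \rho=\frac{3}{2\eta^2}. \tag{3}
$$
Thus $d_i$ is the SNR of quantizer $i$. We call this quantizer *active* if $M_i>1$. Like [1, Thm. 1], all our results concern this model.

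### C. Problem Formulation

For a budget of $\log_2M>0$ bits, the problem is
$$
\min_{\boldsymbol\Psi,\boldsymbol\Phi,\{M_i\}}\ \mathbb E\|\tilde{\mathbf c}-\boldsymbol\Phi(\boldsymbol\Psi\mathbf x+\mathbf e_Q)\|^2
\quad\text{s.t.}\quad \prod_{i=1}^PM_i\le M,\quad M_i\in[1,\infty). \tag{P1}
$$
The objective is called the excess MSE. The constraint $M_i\ge1$ is explicit in [1, App. B].

For $0<\beta\le w_i/4$, the equation $w_it=\beta(1+t)^2$ has the roots $\delta_i(\beta)$ and $1/\delta_i(\beta)$, where
$$
\delta_i(\beta)=\frac{w_i-2\beta+\sqrt{w_i^2-4\beta w_i}}{2\beta}\ge1. \tag{4}
$$
In this notation, [1, Thm. 1] claims that (P1) is solved by $\boldsymbol\Psi=\mathbf U_K^T$ and
$$
M_i^2=\begin{cases}\delta_i(\beta)/\rho,&\beta\le w_i/4,\\ 1,&\text{otherwise},\end{cases} \tag{5}
$$
with $\beta$ chosen so that $\prod_iM_i=M$. The claimed excess MSE is
$$
D(\mathbf d)=\sum_{i=1}^Kw_i-\sum_{i=1}^{\min(K,P)}\frac{w_id_i}{1+d_i}, \tag{6}
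$$
where $d_i/(1+d_i)=3M_i^2/(3M_i^2+2\eta^2)$. The matrix $\mathbf U_K^T$ has the required size when $P=K$. For other $P$ we read it as $\mathbf U_P^T$.

## III. Joint Sampling and Bit Allocation

Subsection III-A rewrites (P1) in terms of a single matrix. Subsection III-B states the two theorems, and Subsection III-C discusses their scope and sources.

### A. An Equivalent Optimization Problem

A zero row of $\boldsymbol\Psi$ can be replaced by any other row, since the recovery may ignore that sample. We thus assume that all rows are nonzero and, as in [1], [3], normalize by setting
$$
\mathbf A=\mathbf G^{-1/2}\boldsymbol\Psi\mathbf U\tilde{\boldsymbol\Lambda}^{1/2}.
$$
By (3), $\|\mathbf a_i\|^2=d_i$. Conversely, every matrix with these row norms arises from $\boldsymbol\Psi=\mathbf A\tilde{\boldsymbol\Lambda}^{-1/2}\mathbf U^T$. Positive scaling of the rows of $\boldsymbol\Psi$ leaves $\mathbf A$ unchanged, so $\mathbf a_i=\sqrt{d_i}\,\mathbf e_i$ corresponds to the sampling row $\mathbf u_i^T$.

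After multiplication by $\mathbf G^{-1/2}$, the quantizer output is $\mathbf A\mathbf z$ plus uncorrelated noise of identity covariance. The best linear estimate of $\mathbf z$ has error covariance $\mathbf I-\mathbf A^T(\mathbf I+\mathbf A\mathbf A^T)^{-1}\mathbf A=(\mathbf I+\mathbf A^T\mathbf A)^{-1}$. By (2), problem (P1) is therefore equivalent to
$$
\min_{\mathbf A}\ E(\mathbf A)=\operatorname{Tr}\!\big(\mathbf W(\mathbf I+\mathbf A^T\mathbf A)^{-1}\big)
\quad\text{s.t.}\quad d_i=\|\mathbf a_i\|^2\ge\rho,\quad \prod_{i=1}^Pd_i\le\rho^PM^2. \tag{P2}
$$

We use the following classical inequalities, which go back to von Neumann and Schur [8].

**Lemma 1.** *Let $\mathbf A\in\mathbb R^{P\times N}$ have squared row norms $d_i$ and squared singular values $\alpha_1\ge\dots\ge\alpha_P\ge0$. Then:*

*(i) $E(\mathbf A)\ge D(\boldsymbol\alpha)$, with equality if $\mathbf A^T\mathbf A=\operatorname{diag}(\alpha_1,\dots,\alpha_P,0,\dots,0)$.*

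*(ii) $\sum_i\phi(\alpha_i)\le\sum_i\phi(d_i)$ for every concave $\phi:[0,\infty)\to\mathbb R$.*

*(iii) $\sum_{i\le m}d_i\le\sum_{i\le m}\alpha_i$ for $m\le P$, with equality for $m=P$.*

*Proof:* See Appendix A.

### B. Optimal Compression Systems

For $P\le K$, define
$$
\beta_0=\frac{\rho\,w_P}{(1+\rho)^2}\le\frac{w_P}{4},\qquad M_0=\prod_{i=1}^P\sqrt{\delta_i(\beta_0)/\rho}. \tag{7}
$$

**Theorem 1.** *Let $P\le K$ and $M\ge M_0$. There is a unique $\beta\in(0,\beta_0]$ for which the allocation (5) satisfies $\prod_iM_i=M$. This allocation and $\boldsymbol\Psi=\mathbf U_P^T$ attain the global minimum of (P1), and the minimum equals (6).*

*Proof:* See Appendix B.

The budget condition says that the first line of (5) gives every quantizer at least $\max\{1,2\eta^2/3\}$ levels. For $\eta^2\le3/2$, this only asks that the first line be feasible for every $i$. For $\eta=2$, the value mentioned in [1], it asks for $8/3$ levels, or about $1.42$ bits, in the coarsest quantizer.

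The next theorem has no condition on the budget or on the relation between $P$ and $K$.

**Theorem 2.** *For all $P,K\le N$, $\eta>0$ and $M>1$, problem (P1) has a solution with $\prod_iM_i=M$ and*
$$
M_1\ge\dots\ge M_r>1=M_{r+1}=\dots=M_P,\qquad 1\le r\le\min(K,P),
$$
*for which the following hold with some $\beta>0$:*

*(a) For $i<r$, the $i$th row of $\boldsymbol\Psi$ is $\mathbf u_i^T$, and $M_i$ is given by the first line of (5).*

*(b) $M_i=1$ whenever $\beta>w_i/4$, as in the second line of (5).*

*(c) The excess MSE is $D(\boldsymbol\alpha)$ for a nonnegative vector $\boldsymbol\alpha$ with $\alpha_i=d_i$ for $i<r$ and $\sum_{i\ge r}\alpha_i=\sum_{i\ge r}d_i$.*

*(d) If all quantizers are active, then $\boldsymbol\Psi=\mathbf U_P^T$ and the excess MSE is (6). In this case $M_P$ also obeys (5), unless $M_P^2<2\eta^2/3$, when $\delta_P(\beta)$ is replaced by $1/\delta_P(\beta)$.*

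*Proof:* See Appendix C.

### C. Discussion

The idea behind Theorem 1 is to continue the logarithm below $\rho$ by its tangent line. The resulting concave function measures the cost of every feasible row exactly. It also stays finite when a singular value vanishes, so each singular value can be optimized separately over all of $[0,\infty)$.

The surrounding techniques are known. The Jensen step is the usual concavity proof of Hadamard's inequality [8], and related averaging arguments appear in [5], [7]. Certifying an allocation by maximizing a Lagrangian term by term is Everett's method [9]. The plane rotations used for Theorem 2 are of the kind used in the Bendel–Mickey and Chan–Li algorithms; see [10]. We prove the instances that we need.

We do not claim that $M_0$ is the smallest valid threshold. Below it, Theorem 2 describes the form of an optimum, but does not determine $r$, $\beta$ or the remaining rows in closed form.

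## IV. Counterexamples

The following examples show that both the sampling claim and the allocation claim of [1, Thm. 1] need correction. By (2), any positive nonincreasing weights can be realized by suitable variances.

### A. The Sampling Matrix

Let $P=K=2$, with $\eta$ and $M$ arbitrary. Under every feasible allocation, the sampler $\mathbf U_2^T$ has excess MSE greater than $w_1/(1+\rho M^2)$. Taking both rows equal to $\mathbf u_1^T$, with $(M_1,M_2)=(M,1)$, gives
$$
\frac{w_1}{1+\rho M^2+\rho}+w_2,
$$
which is smaller when $w_2/w_1$ is small enough. For $\eta=2$, $M=2$ and $(w_1,w_2)=(23,1)$, the two values are $9.2$ and $9$. In particular, no threshold independent of the weights can replace $M_0$.

This example uses the positive SNR of a zero-bit quantizer, which formula (6) also counts. It locates the gap in the lemma of [1, App. B], where a new allocation is built from the squared singular values and declared feasible. Here $\alpha_2=0$, so that allocation violates $M_2\ge1$.

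More generally, $\mathbf U_P^T$ is never optimal with an allocation having $M_i=M_j=1$ and $w_i>w_j$. Replace these two rows of $\mathbf A$ by $\sqrt{(\rho+\epsilon)/2}\,\mathbf e_i\pm\sqrt{(\rho-\epsilon)/2}\,\mathbf e_j$. Their norms are unchanged, while the derivative of $E$ at $\epsilon=0$ is $-(w_i-w_j)/(1+\rho)^2<0$.

### B. The Bit Allocation

Rule (5) can fail even when the sampler is fixed to $\mathbf U_K^T$. Let $\eta=2$, $P=K=4$, $w_1=\dots=w_4=1$ and $M=8$. The rule meets the budget with $M_i=8^{1/4}$, that is, $d_i=3\sqrt2/4>1$. Its excess MSE is
$$
\frac{16}{4+3\sqrt2}>1.94.
$$
With the same sampler, the allocation $(2,2,2,1)$ achieves $6/5+8/11<1.93$. The KKT point selected in [1] is thus not always a global optimum.

Finally, let $P=K=1$ and $1<M^2<2\eta^2/3$. No $\beta$ in (5) meets the budget, because $\delta_1(\beta)\ge1$. The optimum $M_1=M$ has $d_1<1$, so the smaller root in Theorem 2(d) does occur.

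## V. Conclusions

In the relaxed model of [1], graph Fourier sampling with the allocation (5) is globally optimal when $P\le K$ and $M\ge M_0$. This follows from one scalar maximization and two averaging inequalities. Without these conditions the claim can fail, but some optimum still obeys its rules on all active quantizers except possibly the coarsest.

## Appendix

### A. Proof of Lemma 1

If $g_1\ge\dots\ge g_n$ and the numbers $p_i\in[0,1]$ sum to an integer $m\ge1$, then
$$
\sum_ip_ig_i\le\sum_{i\le m}g_i, \tag{A.1}
$$
because $\sum_ip_i(g_i-g_m)\le\sum_{i\le m}(g_i-g_m)$.

Take a singular value decomposition $\mathbf A=\sum_{k=1}^P\sqrt{\alpha_k}\,\mathbf q_k\mathbf v_k^T$. Then $d_i=\sum_k(\mathbf q_k)_i^2\,\alpha_k$, and the coefficients $(\mathbf q_k)_i^2$ sum to one over either index. Jensen's inequality gives (ii). Applying (A.1) with $p_k=\sum_{i\le m}(\mathbf q_k)_i^2$ gives (iii).

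For (i), write
$$
E(\mathbf A)=\operatorname{Tr}\mathbf W-\sum_{k=1}^P\frac{\alpha_k}{1+\alpha_k}\,\mathbf v_k^T\mathbf W\mathbf v_k. \tag{A.2}
$$
By (A.1) with $p_i=\sum_{k\le m}(\mathbf v_k)_i^2$, we have $\sum_{k\le m}\mathbf v_k^T\mathbf W\mathbf v_k\le\sum_{k\le m}w_k$ for every $m\le P$. The factors $\alpha_k/(1+\alpha_k)$ are nonnegative and nonincreasing, so summation by parts gives $E(\mathbf A)\ge D(\boldsymbol\alpha)$. The equality case is immediate. ∎

### B. Proof of Theorem 1

On $(0,\beta_0]$, each $\delta_i$ is continuous and strictly decreasing, and it tends to infinity as $\beta\to0$. Since $M\ge M_0$, exactly one $\beta$ in this interval meets the budget. Write $\delta_i=\delta_i(\beta)$. Then
$$
\delta_i\ge\delta_P(\beta_0)=\max\{\rho,1/\rho\}. \tag{B.1}
$$
The rows $\sqrt{\delta_i}\,\mathbf e_i$ are thus feasible for (P2). They correspond to $\mathbf U_P^T$ and (5), and they achieve $D(\boldsymbol\delta)$.

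To prove that nothing does better, define
$$
\phi(t)=\begin{cases}\ln t,&t\ge\rho,\\ \ln\rho+t/\rho-1,&0\le t<\rho,\end{cases}
\qquad h_i(t)=\frac{w_it}{1+t}-\beta\phi(t).
$$
Since $\phi'(t)=1/\max\{t,\rho\}$, the function $\phi$ is concave, and $h_i'(t)$ has the sign of
$$
w_i\max\{t,\rho\}-\beta(1+t)^2.
$$
For $t\ge\rho$ this expression equals $\beta(t-1/\delta_i)(\delta_i-t)$. By (B.1), it is nonnegative on $[\rho,\delta_i]$ and nonpositive afterwards. For $t<\rho$ it exceeds its value at $\rho$. Hence $\delta_i$ maximizes $h_i$ on $[0,\infty)$.

Now let $\mathbf A$ be any feasible matrix. Lemma 1(ii) and the budget give
$$
\sum_i\phi(\alpha_i)\le\sum_i\ln d_i\le\ln(\rho^PM^2)=\sum_i\phi(\delta_i).
$$
By Lemma 1(i),
$$
E(\mathbf A)\ \ge\ \operatorname{Tr}\mathbf W-\sum_i\big[h_i(\alpha_i)+\beta\phi(\alpha_i)\big]\ \ge\ \operatorname{Tr}\mathbf W-\sum_i\big[h_i(\delta_i)+\beta\phi(\delta_i)\big]\ =\ D(\boldsymbol\delta).
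$$
This proves the theorem. ∎

### C. Proof of Theorem 2

The feasible set of (P2) is nonempty and compact, so a minimizer exists. The rows $\sqrt\rho\,\mathbf e_i$ show that the minimum is below $\operatorname{Tr}\mathbf W$. By (A.2), multiplying a minimizer by a scalar greater than one strictly lowers $E$. Every minimizer therefore spends the whole budget.

*1) The sampling matrix.* Take a minimizer $\mathbf A$, with its rows ordered so that $d_1\ge\dots\ge d_P$, and let $\boldsymbol\alpha$ be as in Lemma 1. Start from the matrix $\mathbf B$ with rows $\sqrt{\alpha_i}\,\mathbf e_i$, and call the squared norm of a row its *load*. The total load is $\sum_id_i\ge P\rho$.

While some row has load below $\rho$, pair it with the last row whose load exceeds $\rho$. Apply a plane rotation to these two rows, and stop as soon as one of the two loads equals $\rho$. This happens before a quarter turn, which would exchange the loads. The rotation preserves $\mathbf B^T\mathbf B$ and the sum of the loads. The larger load decreases but stays at least $\rho$, and the smaller one stays at most $\rho$. A row of load $\rho$ is never used again, so the process ends.

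Let $b_i\ge\rho$ be the final loads, and let $r$ be the last index with $b_r>\rho$, or $r=0$ if there is none. Row $r$ had load above $\rho$ throughout, so no earlier row was touched. Thus
$$
b_1\ge\dots\ge b_r>\rho=b_{r+1}=\dots=b_P,\qquad b_i=\alpha_i\quad(i<r).
$$
If $r=P$, no rotation took place.

Put $\Delta_m=\sum_{i\le m}(b_i-d_i)$. For $m<r$, Lemma 1(iii) gives $\Delta_m\ge0$. For $m\ge r$, equality of the totals gives $\Delta_m=\sum_{i>m}(d_i-\rho)\ge0$, and in particular $\Delta_P=0$. Hence
$$
\sum_i\ln\frac{b_i}{d_i}\le\sum_i\frac{b_i-d_i}{d_i}=\sum_{m=1}^{P-1}\Delta_m\Big(\frac1{d_m}-\frac1{d_{m+1}}\Big)\le0.
$$
So $\mathbf B$ is feasible, and $E(\mathbf B)=D(\boldsymbol\alpha)\le E(\mathbf A)$ by Lemma 1(i). It is therefore a minimizer, and $r\ge1$ because it spends the whole budget. This proves (c), as well as the statements about the sampler and the MSE in (a) and (d). From now on, $\mathbf A$ denotes this minimizer and $d_i$ its loads.

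*2) The bit allocation.* Set $\beta=w_1d_1/(1+d_1)^2\in(0,w_1/4]$. If $r=1$, the remaining claims follow at once from (4), so assume $r\ge2$.

Multiply row $i$ by $\exp(t_i/2)$ for $i\le r$, where $\sum_{i\le r}t_i=0$. This preserves feasibility for small $t_i$. Let $\mathbf R=(\mathbf I+\sum_{j>r}\mathbf a_j\mathbf a_j^T)^{-1}$. Rows $r,\dots,P$ vanish in the first $r-1$ coordinates, so the rank-one inversion formula shows that the perturbed objective is
$$
\text{const}+\sum_{i\le r}\frac{\bar w_i}{1+\bar d_i\exp(t_i)}. \tag{C.1}
$$
Here $(\bar w_i,\bar d_i)=(w_i,d_i)$ for $i<r$, and
$$
\bar d_r=\mathbf a_r^T\mathbf R\mathbf a_r\in(0,d_r],\qquad
\bar w_r=\frac{\mathbf a_r^T\mathbf R\mathbf W\mathbf R\mathbf a_r}{\bar d_r}\le w_r.
$$
The bounds hold because $\mathbf R^2\preceq\mathbf R\preceq\mathbf I$ and $\mathbf R\mathbf a_r$ vanishes in the first $r-1$ coordinates. If $r=P$, then $(\bar w_r,\bar d_r)=(w_P,d_P)$.

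Since $\mathbf t=\mathbf 0$ is a local minimum of (C.1) subject to $\sum_it_i=0$, all $r$ terms have the same derivative there:
$$
\frac{\bar w_i\bar d_i}{(1+\bar d_i)^2}=\beta,\qquad i\le r. \tag{C.2}
$$
Consequently $0<\beta\le\bar w_i/4\le w_i/4$ for every $i\le r$. This proves (b) and $r\le K$.

The second derivative of the $i$th term at zero is $\beta(\bar d_i-1)/(\bar d_i+1)$. If $d_i<1$ for some $i<r$, then also $\bar d_r\le d_r\le d_i<1$. Moving only $t_i=-t_r$ would then give a negative second derivative, contradicting minimality. Thus $d_i\ge1$, and (C.2) gives $d_i=\delta_i(\beta)$, which proves (a).

Finally, if $r=P$, then (C.2) gives $d_P=\delta_P(\beta)$ when $d_P\ge1$, and $d_P=1/\delta_P(\beta)$ otherwise. This proves (d). ∎
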